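\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\bt}{\mathbf t}
\newcommand{\bz}{\mathbf z}

\title{Multiple Rational Expectations in Multivariate Empirical Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dardanoni and Demichelis obtain uniqueness of the nonparametric empirical Bayes prior from a genericity condition on the model. We ask whether, with continuous data, a generic model can give uniqueness for all samples at once. For regular exponential families with a positive density on an open convex subset of $\R^d$, we prove that the prior is unique for every sample if and only if $d=1$. When $d\ge2$, three distinct observed values suffice for multiplicity. Multiplicity also survives every sufficiently small continuous perturbation of the model and every sufficiently fine discretization: for each large sample size, some sample without ties has two maximum likelihood priors whose posterior means differ by a fixed amount.
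\end{abstract}

\section{Introduction}

The empirical Bayes (EB) method of Robbins \cite{Rob} learns a prior from the data to which that prior will be applied. Its nonparametric version usually relies on the maximum likelihood estimator (NPMLE) of the mixing distribution. Dardanoni and Demichelis \cite{DD} interpret this estimator as a rational expectation, that is, a stable fixed point of Bayesian updating. Under general position assumptions on the likelihood vectors of the types, they show that the fixed point is unique and has no more atoms than there are distinct observed values.

With finitely many types and outcomes, general position can be obtained by an arbitrarily small perturbation of the model. Since there are only finitely many patterns of empty cells, one perturbation serves all samples that have an empty cell. With continuous outcomes, the assumptions behind Theorems 2 and 3 of \cite{DD} involve the realized observations. It is natural to try to remove this dependence, so that a forecaster could fix a model in advance and be sure of having a single rational expectation, whatever the data.

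For one-parameter exponential families with continuous outcomes no perturbation is needed, as Lindsay and Roeder \cite{LR} showed by total positivity. In higher dimension, the closest work concerns the Gaussian location family. Soloff, Guntuboyina and Sen \cite{SGS}, adapting a construction of Duistermaat (see \cite{AEH}), found multiple NPMLEs when the data are the vertices of a particular equilateral triangle. Wang \cite{Wb} recently proved that the Gaussian NPMLE is unique for almost every sample. The triangle example rests on symmetry and on an explicit calculation, and it leaves open whether a different multivariate family might always have a unique NPMLE.\footnote{Mairhuber's theorem \cite{Mai} excludes Chebyshev systems on multidimensional domains, and so explains why the univariate proof does not extend. It does not settle the question: it gives types with dependent likelihood vectors, but these matter only if they can all appear in an optimal prior.}

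In this paper we show that no regular exponential family of dimension $d\ge2$, with positive density on an open convex set, has this property. This is Theorem \ref{th:main}, a converse to the Lindsay--Roeder theorem. The reason is geometric. Uniqueness for all samples with three distinct values would force the Fisher metric on a plane of types to have the curvature of a sphere. That metric is complete and the plane is not compact, so this cannot happen. Theorem \ref{th:robust} then shows that genericity is of no help: all nearby models and all fine grids have samples, with or without ties, at which the posterior means are ambiguous by a fixed amount. Our results concern the worst case over samples, and are consistent with almost sure uniqueness. The Appendix contains the proofs.

\section{Setting}

Let $\Omega\subset\R^d$ be nonempty, open and convex, let $h$ be a positive measurable function on $\Omega$, and put $\psi(\theta)=\ln\int_\Omega e^{\theta\cdot x}h(x)\,dx$. The following regularity condition is maintained throughout.

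\begin{Assumption}\label{as:reg}
The set $\Theta=\{\theta:\psi(\theta)<\infty\}$ is nonempty and open.
\end{Assumption}

Then $\psi$ is analytic on $\Theta$, its Hessian is positive definite, and $\nabla\psi$ is a diffeomorphism from $\Theta$ onto $\Omega$ \cite[Chapters 2 and 3]{Bro}. We label each \emph{type} by its mean $t\in\Omega$, write $\theta=\theta(t)$ for its natural parameter, and set $p(x\mid t)=h(x)e^{\theta\cdot x-\psi(\theta)}$. If $\phi$ is the convex conjugate of $\psi$, then $\theta(t)=\nabla\phi(t)$. The Fisher metric is $\nabla^2\phi$ in the coordinates $t$ and $\nabla^2\psi$ in the coordinates $\theta$.

Factors that depend only on $x$ cancel in Bayes' rule, so we work with the relative likelihood
\begin{equation}\label{eq:k}
k(x,t)=\frac{p(x\mid t)}{p(x\mid x)}=e^{\theta\cdot x-\psi(\theta)-\phi(x)}=e^{\phi(t)-\phi(x)+\nabla\phi(t)\cdot(x-t)} .
\end{equation}
It is analytic and log-concave in $x$, and $0<k(x,t)\le k(x,x)=1$.

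A sample of size $N$ consists of distinct values $x_1,\dots,x_I\in\Omega$ with counts $b_i\ge1$ and frequencies $\beta_i=b_i/N$. Given a prior $\pi$, put $f_\pi(x)=\int k(x,t)\,d\pi(t)$ and consider the discrepancy
\[
\sum_i\beta_i\frac{k(x_i,t)}{f_\pi(x_i)}-1 .
\]
As in \cite{DD}, $\pi$ is a \emph{stable fixed point} if the discrepancy vanishes on the support of $\pi$ (coherence) and is nowhere positive (stability). These are exactly the maximizers of $\sum_i\beta_i\ln f_\pi(x_i)$, and by strict concavity they all have the same fitted values $f_\pi(x_i)$ \cite{Lin,DD}. The definition makes sense for any positive probability vector $\beta$. We use it in the following equivalent form.

\begin{Lemma}\label{lm:dual}
Let $w_i>0$ and suppose that $D(t)=\sum_iw_ik(x_i,t)\le1$ for all types $t$. Suppose that some positive measure $\pi$ is carried by $\{D=1\}$ and satisfies $w_if_\pi(x_i)=\beta_i$ for all $i$. Then the stable fixed points are precisely the measures with these two properties.
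\end{Lemma}

Such a measure automatically has mass $\int D\,d\pi=\sum_i\beta_i=1$. When $D\le1$, we call the points of $\{D=1\}$ \emph{contact points}. A contact point is \emph{nondegenerate} if the Hessian of $D$ there is negative definite. Multiplicity arises when the contact points outnumber the equations that determine their masses.

\begin{Example}\label{ex:gauss}
This is the example of \cite[Lemma 2]{SGS}. Take the bivariate normal location family with variance $3/\ln256$ in each direction, and observe the vertices of an equilateral triangle inscribed in the unit circle. There are four contact points, $0$ and $x_i/2$. Every mixture of $\delta_0$ and $\frac13\sum_i\delta_{x_i/2}$ is a stable fixed point. $\triangle$
\end{Example}

\section{Results}

\subsection{The Exact Model}

Our main step is to show that the configuration of Example \ref{ex:gauss} occurs in every family, whether or not it has any symmetry.

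\begin{Lemma}\label{lm:four}
If $d\ge2$, there are $x_1,x_2,x_3\in\Omega$ and $w_1,w_2,w_3>0$ such that $D\le1$ and $D$ has exactly four contact points $t_1,\dots,t_4$. They are nondegenerate, and the $3\times4$ matrix $(k(x_i,t_j))$ has rank three.
\end{Lemma}

The idea is as follows. Three distant observations produce three contact points, one near each. If a fourth never appears, a degree argument shows that \emph{every} triangle of types in a given plane consists of contact points for some three observations. Now shrink the triangle to a point. In the limit $1-D$ has zero Hessian, and since it is nonnegative its third derivatives vanish as well. So the model agrees to third order, at every point, with a trinomial model. The trinomial Fisher metric has curvature $1/4$, and the Bonnet--Myers theorem gives a contradiction.

\begin{Theorem}\label{th:main}
Under Assumption \ref{as:reg}, every sample has a unique stable fixed point if and only if $d=1$.

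More precisely, if $d\ge2$ there are a nonempty analytic hypersurface $S$ in an open subset of $\Omega^3$ and a nonempty open set $\mathcal B$ of frequency vectors with the following property. For all $(x_1,x_2,x_3)\in S$ and $\beta\in\mathcal B$, the stable fixed points form a segment of positive length. Its interior points have four atoms, and for some $i$ the posterior mean $E_\pi[\theta\mid x_i]$ varies along it.
\end{Theorem}

The implication for $d=1$ is classical \cite{LR}. Since $\mathcal B$ is open, it contains the frequencies of samples of every sufficiently large size. The multiplicity affects nearby samples too, however it is resolved.

\begin{Corollary}\label{cor:jump}
Let $d\ge2$ and $\beta\in\mathcal B$. For any rule that selects a stable fixed point as a function of $(x_1,x_2,x_3)$, the resulting vector of posterior means of $\theta$ is discontinuous at every point of $S$.
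\end{Corollary}

\begin{Remark}
The Gaussian location family shows that the numbers in Theorem \ref{th:main} are the best possible for the class. With two distinct values the contact points lie on a line, the problem is univariate, and the fixed point is unique. The hypersurface cannot be replaced by a set of positive measure \cite{Wb}. Four atoms cannot be replaced by five, because a homoscedastic Gaussian mixture with three components has at most four modes \cite{OK}.
\end{Remark}

\begin{Example}
Each unit provides $L\ge2$ independent normal measurements, with a mean $\mu$ and a variance $\sigma^2$ of its own. Models of this kind are used for earnings data in \cite{GK}. The first two sample moments are sufficient and have a positive density on $\Omega=\{(m_1,m_2):m_2>m_1^2\}$. The parameter $\theta=(L\mu/\sigma^2,-L/(2\sigma^2))$ ranges over an open half-plane. Theorem \ref{th:main} therefore applies for every $L\ge2$: no number of repeated measurements guarantees a unique estimate of the joint distribution of $(\mu,\sigma^2)$. The same holds for vectors of two or more independent exponential durations with unit-specific rates. $\triangle$
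\end{Example}

\subsection{Perturbed and Discretized Models}

We now allow the forecaster to change both the density and the set of types. Let $K\subset\Omega$ be compact and let $\varepsilon>0$. A \emph{$(K,\varepsilon)$-perturbation} consists of a relatively closed set of types $T\subset\Omega$ and positive densities $\tilde p(\cdot\mid t)$, $t\in T$, such that
\begin{enumerate}
\item every point of $K$ is within distance $\varepsilon$ of $T$;
\item on $K\times T$, the function $\ln(\tilde p/p)$ is continuous and at most $\varepsilon$ in absolute value.
\end{enumerate}
The set $T$ may be a finite grid, a compact region, or all of $\Omega$. The new model need not be an exponential family, and no derivatives are required. Stable fixed points and posterior means are defined as before, with types in $T$ and with $\tilde k=k\tilde p/p$ in place of $k$.

\begin{Theorem}\label{th:robust}
Let Assumption \ref{as:reg} hold and let $d\ge2$. There are a compact set $K\subset\Omega$, constants $\varepsilon,c>0$ and an integer $N_0$, depending only on the family, such that every $(K,\varepsilon)$-perturbation has, for every $N\ge N_0$,
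\begin{enumerate}
\item[(a)] a sample of size $N$ with three distinct values, and
\item[(b)] a sample of size $N$ with $N$ distinct values,
\end{enumerate}
each admitting two stable fixed points whose posterior means of $\theta$, at one of the observations, are at distance at least $c$. In (a), some stable fixed point has at least four support points.
\end{Theorem}

Thus, throughout a neighborhood of each of these families, neither the uniqueness nor the support bound of \cite{DD} can hold for all samples and all stable fixed points. A perturbation can remove the multiplicity at a given sample, but there is then another sample at which it occurs. On a grid, ties between neighboring types are to be expected. The point of the theorem is that $c$ shrinks neither with the mesh nor with $N$.

\begin{Remark}
The proofs do not give explicit values for $\varepsilon$, $c$ or $N_0$. They move the observations continuously, so they do not apply to count data such as the callback model discussed in \cite{DD}.
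\end{Remark}

\section{Appendix: Proofs}

\subsection{Preliminaries}

We first record two standard consequences of regularity.

\begin{Lemma}\label{lm:escape}
(i) If one of $x,t$ leaves every compact subset of $\Omega$, then $k(x,t)\to0$, uniformly while the other stays in a compact set. When it is $x$ that leaves, the same holds for all derivatives of $k$ in $t$. (ii) The Fisher metric is complete.
\end{Lemma}

\begin{proof}
(i) We have $-\ln k=\phi(x)+\psi(\theta)-\theta\cdot x$. Both $\phi$ and $\psi$ are lower semicontinuous on $\R^d$, and $\psi=\infty$ off $\Theta$. Also $\phi=\infty$ off $\Omega$. Indeed, for $x\notin\Omega$ choose $u$ with $u\cdot(z-x)<0$ for all $z\in\Omega$. By dominated convergence, $\psi(\theta+su)-(\theta+su)\cdot x\to-\infty$ as $s\to\infty$. Hence $k\to0$ when $x$ tends to a point of $\partial\Omega$, or $\theta$ to a point of $\partial\Theta$.

For $\theta$ in a compact subset of $\Theta$, use $\phi(x)\ge\theta'\cdot x-\psi(\theta')$ with $\theta'=\theta+\alpha x/|x|$ and $\alpha>0$ small. This gives $-\ln k\ge\alpha|x|-C$. Symmetrically, $-\ln k\ge\alpha|\theta|-C$ for $x$ in a compact subset of $\Omega$. These bounds cover escape to infinity. The derivatives in $t$ are products of $k$ and polynomials in $x$ with locally bounded coefficients, so the first bound covers them too.

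(ii) The $L^2$ speed of $2\sqrt{p(\cdot\mid t)}$ along a path of types equals its Fisher speed. Along a Cauchy sequence of types these functions therefore converge in $L^2$, to a function of norm $2$. If the sequence left every compact set, they would tend to zero pointwise by (i). So it has a convergent subsequence, and converges.
\end{proof}

For $D=\sum_iw_ik(x_i,\cdot)$, write $r_i(t)=w_ik(x_i,t)$. By \eqref{eq:k},
\begin{equation}\label{eq:grad}
\nabla_\theta D=\sum_ir_i(t)(x_i-t).
\end{equation}
By Lemma \ref{lm:escape}, $D$ attains its maximum, and by \eqref{eq:grad} it does so only in the convex hull of the $x_i$ (compare \cite{RL}). If $D\le1$, evaluating at $t=x_i$ gives $w_i\le1$, and at each contact point
\begin{equation}\label{eq:bary}
\sum_ir_i(t)=1,\qquad t=\sum_ir_i(t)x_i .
\end{equation}

\subsection{Proof of Lemma \ref{lm:four}}

Fix a two-dimensional affine plane that meets $\Omega$. By the last expression in \eqref{eq:k}, the values of $k$ on this plane depend only on the restriction of $\phi$. Until the last step of this subsection, $\Omega\subset\R^2$ denotes the plane section, $\phi$ the restricted function, $\theta=\nabla\phi(t)\in\R^2$ its gradient, and $\psi(\theta)=\theta\cdot t-\phi(t)$. The map $t\mapsto\theta$ is an analytic diffeomorphism onto an open set. Formulas \eqref{eq:k}--\eqref{eq:bary} still hold. So does Lemma \ref{lm:escape}, because the section is a closed submanifold.

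We use the following objects.
\begin{itemize}
\item A \emph{configuration} is a point $y=(x_1,x_2,x_3,w_1,w_2,w_3)\in\R^9$ with noncollinear $x_i\in\Omega$ and $w_i>0$. Its function $D$ is denoted by $D_y$.
\item $y$ is \emph{admissible} if $D_y\le1$ and its contact set $C_y$ is not contained in a line. By \eqref{eq:bary}, the matrix $R_{ij}=r_i(t_j)$ is invertible for any three noncollinear contact points $t_j$.
\item An admissible $y$ is \emph{exceptional} if $C_y$ has at least five points or has a degenerate point.
\item $\cT\subset\Omega^3$ is the open set of positively oriented noncollinear triples $\bt$. It is connected, since triangles can be shrunk inside $\Omega$ and $\Omega\times GL_2^+(\R)$ is connected.
\item $W$ is the set of pairs $(y,\bt)$ with $y$ admissible and $\bt\in\cT\cap C_y^3$. The subset where $y$ is exceptional is $W_e$, and $\rho:W\to\cT$ is the projection.
\end{itemize}

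\begin{Lemma}\label{lm:notonto}
The map $\rho$ is proper and is not onto.
\end{Lemma}

\begin{proof}
Take any sequence of admissible configurations. Along a subsequence, each $w_i$ converges in $[0,1]$, and each $x_i$ either converges in $\Omega$ or leaves every compact set. By Lemma \ref{lm:escape}, $D_y$ then converges locally uniformly, with all derivatives, to a function $D\le1$ that is a sum of at most three terms $w_ik(x_i,\cdot)$ with $w_i>0$.

If the corresponding triples converge in $\cT$, then $D$ has three noncollinear contact points. By \eqref{eq:bary}, all three terms survive and the limiting $x_i$ are noncollinear. This proves properness.

Suppose that $\rho$ is onto, and fix a type with parameter $\theta_0$. Let $e_1,e_2$ be a basis of $\R^2$. For large $n$, the types with parameters $\theta_0$, $\theta_0+e_1/n$ and $\theta_0+e_2/n$ are noncollinear, so they are contact points of some admissible configuration. Pass to a limit $D$ as above. The gradients vanish at all three points, so
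\[
D(\theta_0)=1,\qquad\nabla D(\theta_0)=0,\qquad\nabla^2D(\theta_0)=0 .
\]
Since $D\le1$, the third derivatives at $\theta_0$ vanish too. Now $D=e^{\Lambda-\psi}$, where
\[
\Lambda(\theta)=\ln\sum_iw_ie^{\theta\cdot x_i-\phi(x_i)} .
\]
Thus $\Lambda$ and $\psi$ agree to third order at $\theta_0$. In particular $\nabla^2\Lambda(\theta_0)$ is positive definite, so there are three terms and the $x_i$ are noncollinear. Therefore $\nabla^2\Lambda$ is the Fisher metric of the family of all positive probability vectors $q$ on three points. The map $q\mapsto2\sqrt q$ identifies it with part of the sphere of radius $2$, of curvature $1/4$.

The curvature of a Hessian metric depends only on the second and third derivatives of its potential \cite{Shi}. For a surface this is seen from Brioschi's formula: second derivatives of the metric $g$ enter only through $2\partial_1\partial_2g_{12}-\partial_2^2g_{11}-\partial_1^2g_{22}$, which is zero for a Hessian. Hence $\nabla^2\psi$ has curvature $1/4$ at $\theta_0$, and $\theta_0$ was arbitrary. By the Bonnet--Myers theorem, a complete connected surface of curvature $1/4$ is compact. But $\Omega$ is an open subset of $\R^2$, a contradiction.
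\end{proof}

Next we show that exceptional configurations are too few to interfere with a degree argument. The use of Ax's theorem in Step 2 is borrowed from the study of Gaussian modes in \cite{Wa,AR}.

\begin{Lemma}\label{lm:small}
$W_e$ is a countable union of $C^1$ manifolds of dimension at most four.
\end{Lemma}

\begin{proof}
Restrict $y$ to one of countably many compact boxes that cover the configurations. The maximizers of $D_y$ then lie in a fixed compact polygon in $\Omega$, so all sets below are globally subanalytic. We use the following facts about such sets \cite[Section 4]{vdDM}. They are finite unions of analytic manifolds. Subanalytic families of nonempty sets have subanalytic selections, and the domain can be partitioned into finitely many manifolds on which the selection is $C^1$. A set whose projection has dimension at most $m$, and whose fibers have dimension at most $m'$, has dimension at most $m+m'$.

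Regard functions of the type as functions of $\theta$. A variation $\dot y$ produces the variation
\[
\dot D=\sum_ir_i\,\big\{\dot w_i/w_i+(\theta-\theta(x_i))\cdot\dot x_i\big\}.
\]
The map $\dot y\mapsto\dot D$ is an isomorphism onto the nine-dimensional space
\[
V=\Big\{\sum_ir_i\ell_i:\ \ell_i\text{ affine in }\theta\Big\}.
\]
Suppose $y$ moves in a manifold of admissible configurations, with a $C^1$ choice of contact point $\theta_j(y)$. Differentiating $D_y(\theta_j(y))=1$ gives
\begin{equation}\label{eq:env}
\dot D(\theta_j)=0 .
\end{equation}

\emph{Step 1: the exceptional configurations have dimension at most four.} We exhibit five linear conditions on $\dot D$ and show that they are independent on $V$.

If there are at least five contact points, select five with $t_1,t_2,t_3$ noncollinear, and use \eqref{eq:env}.

If there is a degenerate contact point $t_1$, complete it to a noncollinear triple of contact points, and select a unit vector $v$ in the kernel of $H=\nabla^2D(\theta_1)$. Since $\theta_1$ is a maximum, the cubic form $\nabla^3D(\theta_1)$ vanishes on $\ker H$. By polarization so does the linear form $\nabla^3D(v,v,\cdot)$, which therefore equals $H(u,\cdot)$ for some vector $u$. Differentiating $\nabla D(\theta_1)=0$ and $H(v,v)=0$ along the manifold gives, at $\theta_1$,
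\[
\nabla\dot D+H\dot\theta_1=0,\qquad\partial_v^2\dot D+H(u,\dot\theta_1)=0 .
\]
Hence $\partial_v\dot D=0$ and $\partial_v^2\dot D-\partial_u\dot D=0$ there. Our five conditions are the vanishing of $\dot D$ at $\theta_2$ and $\theta_3$, and of its derivatives of orders $0,1,2$ at $s=0$ along the curve $\theta_1+sv-s^2u/2$.

In both cases the five functionals span a five-dimensional space $Z$ of functionals on smooth functions. By Leibniz's rule, if $\mu\in Z$ and $\ell$ is affine, then $\ell\mu:P\mapsto\mu(\ell P)$ belongs to $Z$. Suppose that a nonzero $\mu\in Z$ annihilates $V$. Then each $\ell\mu$ annihilates $r_1,r_2,r_3$. The elements of $Z$ that do so form a two-dimensional space, since $R$ is invertible. The affine functions form a three-dimensional space, so $\ell\mu=0$ for some nonzero $\ell$, necessarily nonconstant.

It follows that $\mu(P)$ depends only on the restriction of $P$ to the line $\{\ell=0\}$. So $\mu$ is a combination of at most five Hermite data along this line: values at the selected points that lie on it and, in the degenerate case, two derivatives at $\theta_1$ if $\theta_1$ lies on it. Write the line as $\theta^\circ+s\omega$ and put $\alpha_i=\omega\cdot x_i$. Up to a common positive factor, $V$ restricts to the span of the functions $e^{\alpha_is}$ and $se^{\alpha_is}$. If there are $m$ distinct exponents, a nonzero element of this span has at most $2m-1$ zeros with multiplicity. The span therefore interpolates any $2m$ or fewer Hermite data.

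Since the $x_i$ are noncollinear, $m\ge2$. If $m=3$, we get $\mu=0$. If $m=2$, two of the $r_i$ are proportional on the line. Then $\theta_1,\theta_2,\theta_3$ are not all on it, at most four data are involved, and again $\mu=0$. This contradiction proves independence, and the dimension is at most $9-5=4$.

\emph{Step 2: the admissible configurations with $C_y$ infinite have dimension at most one.} An infinite $C_y$ contains an analytic arc. The arc is not contained in a line, either in the coordinates $t$ or in the coordinates $\theta$. Otherwise, by analyticity, $D_y$ would equal $1$ on a whole component of the intersection of that line with the open domain, whereas $C_y$ is compact.

Put $\xi_1=\theta\cdot(x_1-x_3)$ and $\xi_2=\theta\cdot(x_2-x_3)$ along the arc. Their derivatives are linearly independent. Ax's theorem \cite{Ax} says that, for two analytic functions of one variable whose derivatives are independent over $\mathbb Q$, the field $\mathbb C(\xi_1,\xi_2,e^{\xi_1},e^{\xi_2})$ has transcendence degree at least three over $\mathbb C$. So the prime ideal of real polynomial relations among these four functions has height at most one. It is either zero or generated by a single polynomial $Q_0$.

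Each element of $V$ has the form $r_3\,Q(\xi_1,\xi_2;e^{\xi_1},e^{\xi_2})$, where $Q$ has degree at most one in each of the two pairs of variables. If a nonzero element vanishes on the arc, then $Q_0$ divides $Q$. If $Q_0$ involved only the first pair, the arc would lie on a line in the coordinates $\theta$. If it involved only the second, the $r_i$ would satisfy a linear relation on the arc, which by \eqref{eq:bary} would lie on a line in the coordinates $t$. So $Q_0$ involves both pairs, and $Q/Q_0$ is constant.

Thus the elements of $V$ that vanish on $C_y$ form a space of dimension at most one. We can select eight contact points whose evaluations are independent on $V$, and \eqref{eq:env} proves the claim.

\emph{Step 3.} Over exceptional $y$ with $C_y$ finite, the fibers of $W_e$ are finite, so this part has dimension at most four by Step 1. Always $\dim C_y\le1$, because $D_y$ is analytic and nonconstant. So the remaining part has dimension at most $1+3$ by Step 2.
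\end{proof}

\begin{Lemma}\label{lm:onto}
Suppose that no admissible configuration has exactly four contact points, all nondegenerate. Then $\rho$ is onto.
\end{Lemma}

\begin{proof}
In this proof we identify configurations that differ by a permutation of the three pairs $(x_i,w_i)$. This action is free.

On $W_0=W\setminus W_e$ there are exactly three contact points, all nondegenerate. For nearby $y$ they continue as analytic local maximizers $t_j(y)$, and $D_y<1$ outside small fixed neighborhoods of them. So $W$ is locally given by $t_j=t_j(y)$ and $D_y(t_j(y))=1$ for $j=1,2,3$. The Jacobian of the last three equations in $w$ is the invertible matrix $(k(x_i,t_j))$. Hence $W_0$ is open in $W$ and is a smooth six-dimensional manifold.

By Lemmas \ref{lm:notonto} and \ref{lm:small}, $\cT'=\cT\setminus\rho(W_e)$ is open and dense. It is also connected. Indeed, take two of its points in a ball contained in $\cT$. The cones over $\rho(W_e)$ from these points are null sets in $\R^6$, so both points are joined by segments in $\cT'$ to almost every point of the ball.

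Over $\cT'$, then, $\rho$ is a proper smooth map between six-dimensional manifolds, with connected target. The parity of the number of preimages is the same at all regular values (the degree modulo two; see \cite{Mil}). It suffices to find one regular value where this number is odd. The image then contains $\cT'$ and, being closed, equals $\cT$.

\emph{Distant triangles.} Write $z\sim z'$ if $k(z,z')\ge1/10$ or $k(z',z)\ge1/10$. By Lemma \ref{lm:escape}, the points related to some point of a compact set form a compact set. We can therefore choose, one after another, closed discs $U_1,U_2,U_3\subset\Omega$ such that no chain of at most four relations joins two different discs. Choosing noncollinear centers, shrinking and reordering, we also have $U=U_1\times U_2\times U_3\subset\cT$.

Let $W^\sharp$ be the open subset of $W$ where the pairs $(x_i,w_i)$ can be labeled so that $R_{jj}>3/4$ for all $j$. The labeling is unique, since the columns of $R$ sum to one. On $[0,1]\times W^\sharp$ define
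\[
\chi(s,y,\bt)=\chi_s(y,\bt)=\big((1-s)t_j+sx_j\big)_{j=1,2,3}.
\]
We establish three facts.

(1) \emph{$\rho^{-1}(U)\subset W^\sharp$.} Let $\bt\in U$. Each column of $R$ has an entry at least $1/3$, and $w_i\le1$, so each $t_j$ is related to some $x_i$. No $x_i$ is related to two of the $t_j$. After relabeling, $R_{ij}<1/10$ for $i\ne j$, and so $R_{jj}>4/5$.

(2) \emph{$\chi^{-1}(U)$ is compact.} Suppose $\chi_s(y,\bt)=\bz\in U$. Then $k(x_j,t_j)>3/4$, and log-concavity gives $k(z_j,t_j)>3/4$. For $i\ne j$, the relation $x_i\sim t_j$ would give the forbidden chain $z_i\sim t_i\sim x_i\sim t_j\sim z_j$. So again $R_{jj}>4/5$. By Gershgorin's theorem, the stochastic matrices $R_s=(1-s)R+s\,\mathrm{Id}$ have determinants in $[(3/5)^3,1]$. By \eqref{eq:bary}, the ratio of the signed area of $\bt$ to that of $\bz$ is $\det R/\det R_s\ge(3/5)^3$. As also $t_j\sim z_j$, the triple $\bt$ stays in a compact subset of $\cT$. Properness of $\rho$ now gives compactness, since limit points have $R_{jj}\ge4/5$ and so remain in $W^\sharp$.

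(3) \emph{For $x\in U$, the fiber $\chi_1^{-1}(x)$ is a single point unless it meets $W_e$.} Let $A_j=\{t:k(x_j,t)\ge1/2\}$. These sets are compact and disjoint, and $k(x_i,\cdot)<1/10$ on $A_j$ for $i\ne j$. The conditions $\max_{A_j}D=1$ are equivalent to
\[
w_j=\min_{t\in A_j}\frac{1-\sum_{i\ne j}w_ik(x_i,t)}{k(x_j,t)},\qquad j=1,2,3 .
\]
The right side maps $[0,1]^3$ into $[4/5,1]^3$, with Lipschitz constant at most $2/5$ in the maximum norm. So there is exactly one solution $w$ in $[0,1]^3$. Outside the $A_j$ we have $D<1/2+2/10$, and therefore $D\le1$ everywhere. Any choice of contact points $t_j\in A_j$ has $R_{jj}>4/5$, is positively oriented, and gives a point of the fiber. Conversely, every point of the fiber has $t_j\in A_j$, and hence has this $w$. If the configuration is not exceptional, it has only three contact points, and the fiber is a single point.

By Lemma \ref{lm:small}, $\chi([0,1]\times(W_e\cap W^\sharp))$ is a null set. By Sard's theorem we can choose $\bz$ in the interior of $U$, outside this set, that is a regular value of $\chi$, $\chi_0$ and $\chi_1$. By (2), $\chi^{-1}(\bz)$ is a compact one-dimensional manifold, so it has an even number of boundary points. By (3), exactly one of them has $s=1$. By (1), those with $s=0$ are all the points of $\rho^{-1}(\bz)$, and $\bz\in\cT'$. Their number is therefore odd.
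\end{proof}

Lemmas \ref{lm:notonto} and \ref{lm:onto} together give an admissible configuration with exactly four contact points, all nondegenerate. The matrix $(k(x_i,t_j))$ has rank three by admissibility.

It remains to return to dimension $d$. The maximizers of $D$ lie in the triangle spanned by the $x_i$, so the bound $D\le1$ and the contact set are unchanged. At a contact point $t$, put $G=\nabla^2\phi(t)$ and $\Sigma=\sum_ir_i(x_i-t)(x_i-t)^\top$. By \eqref{eq:grad}, the Hessian of $D$ in the coordinates $t$ is $G\Sigma G-G$. If $v$ is $G$-orthogonal to the plane, then $\Sigma Gv=0$. So the Hessian splits into its restriction to the plane and the restriction of $-G$ to the $G$-orthogonal complement. Both are negative definite. \qed

\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{cor:jump}}

For a vector $\nu\in\R^4$ and four types $t_j$, write $f_\nu(x)=\sum_j\nu_jk(x,t_j)$. At any zero $x$ of $f_\nu$,
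\begin{equation}\label{eq:tweedie}
\nabla f_\nu(x)=\sum_j\nu_jk(x,t_j)\,\theta(t_j).
\end{equation}
For $d\ge2$, take the configuration just constructed and let $\nu$ span the kernel of $(k(x_i,t_j))$, so that $f_\nu(x_i)=0$ for $i=1,2,3$. That the three gradients cannot all vanish follows from the argument in \cite{Wb}. We need a little more.

\begin{Lemma}\label{lm:saddle}
$\nabla f_\nu(x_i)=0$ for at most one $i$. For such an $i$, the quadratic form $\nabla^2f_\nu(x_i)$ takes both signs.
\end{Lemma}

\begin{proof}
Restrict to the plane of the configuration, and let $\theta_j\in\R^2$ be the parameters of the $t_j$ in that plane. Suppose that the gradient vanishes at $x_i$, and put $\lambda_j=\nu_jk(x_i,t_j)$. Up to a positive factor, $f_\nu(x_i+z)$ equals $g(z)=\sum_j\lambda_je^{\theta_j\cdot z}$. We have $\sum_j\lambda_j=0$ and $\sum_j\lambda_j\theta_j=0$.

If one of the two signs occurred only once among the $\lambda_j$, Jensen's inequality would show that $g(z)=0$ only when $\theta_j\cdot z$ is the same for all $j$ with $\lambda_j\ne0$. But the zeros $x_{i'}-x_i$ span the plane and the $\theta_j$ are distinct. So we may assume $\lambda_1,\lambda_2>0>\lambda_3,\lambda_4$.

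The $\theta_j$ are not collinear. Otherwise $g$ would be, up to a positive factor, a sum of four exponentials in one variable. The three observations would give three distinct zeros, because the matrix has rank three, and one of them would be double. Such a sum has at most three zeros with multiplicity.

The segments $[\theta_1,\theta_2]$ and $[\theta_3,\theta_4]$ therefore cross and are not parallel. Computing second moments about the crossing point gives
\[
\nabla^2g(0)(z,z)=c_1\big((\theta_1-\theta_2)\cdot z\big)^2-c_2\big((\theta_3-\theta_4)\cdot z\big)^2,\qquad c_1,c_2>0,
\]
which takes both signs. Finally, the affine dependence among the four $\theta_j$ is unique up to scale and has no zero entry. If the gradient vanished at two observations, the corresponding rows of $(k(x_i,t_j))$ would be proportional.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $d\ge2$. For $(x,w)$ near our configuration, the four contact points continue as analytic local maximizers $t_j(x,w)$, and $D<1$ outside small fixed neighborhoods of them. Let $M_j(x,w)$ be the four local maximum values. Then
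\begin{equation}\label{eq:M}
\frac{\partial M_j}{\partial w_i}=k(x_i,t_j),\qquad\sum_j\nu_j\nabla_{x_i}M_j=w_i\nabla f_\nu(x_i).
\end{equation}
Three of the equations $M_j=1$ can be solved for $w$. By \eqref{eq:M} and Lemma \ref{lm:saddle}, the fourth then has nonzero gradient in $x$, and it defines an analytic hypersurface $S$.

At the original configuration, choose a positive probability vector $a\in\R^4$ and set $\beta_i^*=w_if_a(x_i)$. These numbers sum to one. The matrix has rank three, so after shrinking $S$, the equations $w_if_a(x_i)=\beta_i$ have a positive solution $a$ for every $x\in S$ and every $\beta$ in a neighborhood $\mathcal B$ of $\beta^*$. By Lemma \ref{lm:dual}, the stable fixed points are the nonnegative measures $\sum_j(a_j+s\nu_j)\delta_{t_j}$, where $\nu$ is the kernel vector at $x$. By \eqref{eq:tweedie}, the derivative of $E[\theta\mid x_i]$ in $s$ is $\nabla f_\nu(x_i)/f_a(x_i)$. If $S$ is small enough, this is nonzero for some $i$.

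For completeness we recall the argument for $d=1$. A maximizer exists, because the likelihood vectors together with $0$ form a compact set. Let $D$ be the discrepancy plus one. At a contact point with parameter $\theta_j$, the signed measure $h\,dx-\sum_iw_ie^{-\phi(x_i)}\delta_{x_i}$ annihilates $e^{\theta_jx}$ and $xe^{\theta_jx}$. Suppose there were $I+1$ contact points. Drop $xe^{\theta_{I+1}x}$, and choose a nonzero combination of the other $2I+1$ functions with double zeros at all the $x_i$. It has at most $2I$ zeros with multiplicity, so it has a constant strict sign elsewhere. Its integral against the signed measure is then nonzero, a contradiction. So there are at most $I$ contact points. By the same bound on zeros their likelihood vectors are independent, and the fitted values determine the prior.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jump}]
As in \cite{Wb}, the function
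\[
x\mapsto\sup_\pi\sum_i\beta_i\ln\int e^{\theta\cdot x_i-\psi(\theta)}\,d\pi
\]
is finite and convex. For each stable fixed point $\pi$, the vector $(\beta_iE_\pi[\theta\mid x_i])_i$ is a subgradient. Let $m(x)$ be the selected one. At $x\in S$ there is another subgradient $m'\ne m(x)$. Put $v=m'-m(x)$. Monotonicity of subgradients gives $(m(x+sv)-m(x))\cdot v\ge|v|^2$ for all small $s>0$, so $m$ is discontinuous at $x$.
\end{proof}

\subsection{Proof of Theorem \ref{th:robust}}

For given positive frequencies $\beta_1,\dots,\beta_I$, consider the following system in the unknowns $(x,w,a,t,\nu)$, where $i\le I$ and $j\le4$:
\begin{align}
\nabla D(t_j)&=0,\label{eq:S1}\\
D(t_j)&=1,\label{eq:S2}\\
w_if_a(x_i)&=\beta_i,\label{eq:S3}\\
f_\nu(x_i)&=0.\label{eq:S4}
\end{align}
Call a solution \emph{regular} if the $x_i$ are distinct, $a$ and $w$ are positive, $D\le1$ has exactly the four contact points $t_j$, all nondegenerate, and the Jacobian of the system has full row rank.

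The solution with $I=3$ and $\beta=\beta^*$ found above is regular. Indeed, \eqref{eq:S1} can be solved for $t$; then \eqref{eq:S2} has rank four in $(x,w)$ by \eqref{eq:M}; and \eqref{eq:S3} and \eqref{eq:S4} have rank three in $a$ and in $\nu$, respectively. By Lemma \ref{lm:saddle}, we may assume that $\nabla f_\nu$ is nonzero at $x_1$ and $x_2$. To remove ties we need a nonzero gradient at every observed value.

\begin{Lemma}\label{lm:split}
For some $I\in\{3,4\}$ and some frequencies, there is a regular solution with $\nabla f_\nu(x_i)\ne0$ for all $i$.
\end{Lemma}

\begin{proof}
Suppose that $\nabla f_\nu(x_3)=0$, since otherwise we are done. Let $H=\nabla^2f_\nu(x_3)$. By Lemma \ref{lm:saddle}, there are vectors $u,v$ with $H(u,u)=H(v,v)=0$ and $H(u,v)=1$.

Replace $x_3$ by the two values $x_3+\zeta$ and $x_3-2\zeta$, with frequencies $2\beta_3/3$ and $\beta_3/3$. Use \eqref{eq:S3} to eliminate $w$, so that $D=\sum_i\beta_ik(x_i,\cdot)/f_a(x_i)$. At $\zeta=0$, equations \eqref{eq:S1}--\eqref{eq:S2} are the old ones and have full rank in $(x_1,x_2,x_3,a,t)$. Their derivative in $\zeta$ is zero there, because the two displacements have weighted mean zero. The implicit function theorem gives a solution $(x_1,x_2,x_3,a,t)$ that is analytic in $\zeta$ and within $O(|\zeta|^2)$ of the old one.

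Next choose $\nu$, analytic in $(\zeta,\gamma)$ and within $O(|\zeta|^2+|\gamma|)$ of the old vector, such that
\[
f_\nu(x_1)=f_\nu(x_2)=0,\qquad f_\nu(x_3)=\gamma .
\]
This is possible because the matrix has rank three. Put $\zeta=\delta(v+\tau u)$ and $\gamma=\delta^2g$. Then $\nabla f_\nu(x_3)=O(\delta^2)$, and Taylor's formula gives
\[
\delta^{-2}f_\nu(x_3+\zeta)=g+\tau+O(\delta),\qquad
\delta^{-2}f_\nu(x_3-2\zeta)=g+4\tau+O(\delta).
\]
Both left sides extend analytically to $\delta=0$. So for small $\delta>0$ they vanish at a point $(g,\tau)=O(\delta)$, at which their Jacobian in $(g,\tau)$ is invertible. This solves \eqref{eq:S1}--\eqref{eq:S4} with $I=4$. The gradients of $f_\nu$ at the two new values are $\delta Hv+O(\delta^2)$ and $-2\delta Hv+O(\delta^2)$, which are nonzero. Those at $x_1$ and $x_2$ remain nonzero.

The new $D$ is close to the old one, uniformly on $\Omega$ and in $C^2$ near the contact points. By \eqref{eq:S1}--\eqref{eq:S2}, it satisfies $D\le1$ and has exactly the four nondegenerate contact points $t_j$. Equations \eqref{eq:S1}--\eqref{eq:S3} have full rank by continuity. Within their solution set, varying $\nu$ alone moves $(f_\nu(x_1),f_\nu(x_2))$ in any direction. Varying $(g,\tau)$ leaves these two values fixed and moves the other two in any direction. So the whole system has full rank.
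\end{proof}

\begin{proof}[Proof of Theorem \ref{th:robust}]
We prove (b) first. Mark the solution and the frequencies of Lemma \ref{lm:split} with stars, and write $z=(x,w,a,\nu)$. Choose $u_i$ with $u_i\cdot\nabla f_{\nu^*}(x_i^*)=1$, and $v_i$ linearly independent of $u_i$.

By continuity and \eqref{eq:tweedie}, there are disjoint closed balls $X_i\subset\Omega$ around the $x_i^*$, disjoint closed balls $B_j\subset\Omega$ around the $t_j^*$, and a compact neighborhood $Z$ of $z^*$, such that
\begin{equation}\label{eq:slope}
u_i\cdot\nabla_x\sum_j\nu_jk(x',t_j')\ge\frac12,\qquad
u_i\cdot\sum_j\nu_jk(x',t_j')\,\theta(t_j')\ge\frac12
\end{equation}
whenever $x'\in X_i$, $t_j'\in B_j$ and $z\in Z$. Shrink first the $B_j$ and then $Z$, so that the following also hold for $z\in Z$: each $x_i$ is interior to $X_i$; $a$ and $w$ are positive; $D$ has a unique maximizer $t_j(z)$ on $B_j$, which is interior and smooth in $z$; and $D\le1-\kappa$ outside the $B_j$, for a fixed $\kappa>0$. Let $K$ be the union of all the balls.

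Let $E(z)$ be the vector of left sides minus right sides of \eqref{eq:S2}--\eqref{eq:S4}, with $t_j=t_j(z)$ and the starred frequencies. By regularity, $E$ is a submersion at $z^*$. So there are a closed ball $O$ around the origin and a continuous map $\xi\mapsto z(\xi)$ from $O$ to $Z$ with $E(z(\xi))=\xi$.

\emph{A fixed point problem.} Take a $(K,\varepsilon)$-perturbation. For $N\ge N_0(\varepsilon)$, choose positive integers $b_i$ with sum $N$ and $|b_i/N-\beta_i^*|\le\varepsilon$. For a small $\eta>0$, our unknowns are
\[
\xi\in O,\qquad\tau_{il}\in[-\eta,\eta]\quad(1\le l\le b_i),\qquad\sigma_j\in\mathcal P(T\cap B_j),
\]
where $\mathcal P$ denotes probability measures with the weak* topology. With $z=z(\xi)$, define
\[
x_{il}=x_i+\tau_{il}u_i+\frac{\varepsilon l}{N}v_i,\qquad
\tilde f_a=\sum_ja_j\int\tilde k(\cdot,t)\,d\sigma_j(t),\qquad
\tilde f_\nu=\sum_j\nu_j\int\tilde k(\cdot,t)\,d\sigma_j(t).
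\]
For small $\eta$ and $\varepsilon$, the sets $T\cap B_j$ are nonempty and compact, $x_{il}\in X_i$, and the $N$ points $x_{il}$ are distinct. Put
\[
\tilde D(t)=\sum_i\frac{w_i}{b_i}\sum_l\frac{\tilde f_a(x_i)}{\tilde f_a(x_{il})}\,\tilde k(x_{il},t),\qquad
\tilde E=\Big(\int\tilde D\,d\sigma_j-1;\ \ w_i\tilde f_a(x_i)-\frac{b_i}N;\ \ \tilde f_\nu(x_i)\Big).
\]
Consider the correspondence that sends
\begin{itemize}
\item $\xi$ to the point of $O$ nearest to $\xi-\tilde E$;
\item $\tau_{il}$ to the point of $[-\eta,\eta]$ nearest to $\tau_{il}-\tilde f_\nu(x_{il})$;
\item $\sigma_j$ to the set of probability measures on the maximizers of $\tilde D$ in $T\cap B_j$.
\end{itemize}
It maps a compact convex subset of a locally convex space to itself, with closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem \cite{Gli}, it has a fixed point.

\emph{The fixed point solves the equations.} In this paragraph, $o(1)$ refers to $(\eta,\varepsilon)\to0$ and is uniform over perturbations, over $N\ge N_0(\varepsilon)$, and over fixed points. By Lemma \ref{lm:escape}(i), the map $x\mapsto k(x,\cdot)$ is uniformly continuous on $K$ for the supremum norm. Also $\tilde f_a$ is bounded away from zero on $K$. Hence $\sup_T|\tilde D-D|=o(1)$. Since $T$ has a point within $\varepsilon$ of $t_j(z)$, the measure $\sigma_j$ is supported within $o(1)$ of $t_j(z)$. It follows that
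\[
\tilde E=E(z(\xi))+o(1)=\xi+o(1).
\]
We can therefore fix $\eta$ so that, for all $\varepsilon\le\eta$, we have $\xi-\tilde E\in O$ and $\tilde D<1$ on $T$ outside the $B_j$. The fixed point condition for $\xi$ then gives $\tilde E=0$.

In particular $\tilde f_\nu(x_i)=0$. Integrate the first inequality in \eqref{eq:slope} against the $\sigma_j$, and then along the direction $u_i$. If $\tau_{il}=\pm\eta$, this gives
\[
\pm\tilde f_\nu(x_{il})\ge\eta/2-C\varepsilon,
\]
where $C$ does not depend on $\varepsilon$, $N$ or the perturbation. For small $\varepsilon$ the right side is positive, which contradicts the fixed point condition for $\tau_{il}$. So every $\tau_{il}$ is interior, and $\tilde f_\nu(x_{il})=0$.

\emph{Conclusion.} Since $\tilde E=0$,
\[
\tilde D(t)=\frac1N\sum_{i,l}\frac{\tilde k(x_{il},t)}{\tilde f_a(x_{il})}\le1\qquad\text{on }T,
\]
with equality on the supports of the $\sigma_j$. Choose $s_0>0$, depending only on $Z$, such that $a_j\pm s_0\nu_j>0$ for all $j$. For $|s|\le s_0$, the positive measure
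\[
\pi_s=\sum_j(a_j+s\nu_j)\sigma_j
\]
has fitted values $\tilde f_a(x_{il})$ and mass $\int\tilde D\,d\pi_s=1$. It is therefore a stable fixed point for the sample $(x_{il})$. The posterior means at $x_{11}$ under $\pi_{s_0}$ and $\pi_{-s_0}$ differ by
\[
\frac{2s_0}{\tilde f_a(x_{11})}\sum_j\nu_j\int\theta(t)\,\tilde k(x_{11},t)\,d\sigma_j(t).
\]
For small $\varepsilon$, the second inequality in \eqref{eq:slope} shows that the inner product of the sum with $u_1$ is at least $1/4$, while $\tilde f_a(x_{11})\le e^\varepsilon\le2$. So the distance is at least $c=s_0/(4|u_1|)$. This proves (b).

For (a), start from the regular solution with $I=3$, set $x_{il}=x_i$ for all $l$, and omit the unknowns $\tau_{il}$. Now \eqref{eq:slope} is needed only for $i=1$, where it holds. The same argument gives $\tilde E=0$, which includes $\tilde f_\nu(x_i)=0$, and the conclusion follows as before. The prior $\pi_0$ gives positive mass to each of the four disjoint balls $B_j$. Finally, take the union of the two sets $K$, the smaller of the constants $\varepsilon$ and $c$, and the larger $N_0$.
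\end{proof}

\end{document}
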